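# Sliced Wasserstein Wavefunction Tomography Without Differentiability: Global Optimality of Nonsmooth Stationary Points

Claude

*Autonomous unpublished manuscript*

## Abstract

A pure state of light can be estimated by fitting a neural wavefunction to homodyne data in the max-sliced Wasserstein-1 distance. Kajisa proved that, for exact data and an idealized network, critical points at which this loss is differentiable are global minima. We treat the nondifferentiable points, in any number of modes. For finitely many measurement directions and arbitrary noisy data, every exponentially localized Clarke stationary state is a global minimizer, whether the slice losses are maximized or averaged. All finite GELU networks are exponentially localized. For the original loss over all directions and almost every target, we prove that every incorrect output of every finite network admits a strict descent direction. If the network has $d$ parameters, $d+2$ random additional units supply one, so no over-parameterization assumption is needed. Fock states show that exceptional targets exist. Multi-component cat states show that a regularity hypothesis is necessary and that the loss has barriers of arbitrarily large relative height.

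## 1 Introduction

Homodyne detection samples one-dimensional marginals, or slices, of the Wigner function of a state of light. Kajisa (2026a) proposed to reconstruct a pure state by representing it with a neural network and minimizing the largest Wasserstein-1 distance between model and data slices (MSW1). Theorem 2.12 of that paper concerns one mode and exact data at all angles. It assumes that the parameter derivatives of the network fill the whole Schwartz tangent space, and it concludes that a differentiable critical point equals the target up to a phase. Nondifferentiable points, noisy data, and the averaged loss (SW1) are left untreated (Remarks 2.13 and 2.14 and Section 4 there). The first omission matters because minimizing a maximum tends to create ties between slices.

The closest later result is due to Kajisa (2026b). For networks of Gaussian units in $n$ modes, with bounded exponential moments and center displacements, an infinite-width limit of stationary points equals the target in two cases: when it lies in a small neighborhood of the target, and when MSW1 is differentiable there. For qubits, Kajisa (2026c) shows that spurious local minima of a max-sliced total-variation loss can occur only at ties. Nonsmooth landscapes have also been studied for other phase retrieval losses (Davis et al., 2017; McRae, 2025) and for classical sliced transport (Tanguy et al., 2023).

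Away from the target, the three tomography papers meet the same obstacle: the gradients of several slices might cancel. We rule this out by looking at singularities. A kink in a Kantorovich potential gives the gradient of its slice a slowly decaying tail along one line in phase space, and different slices use different lines.

**Contributions.**

1° **Nonsmooth points and noisy data.** Exponentially localized stationary states are global minimizers whenever the maximum is attained in at most countably many directions. For finitely many directions this also holds for SW1 and every $\ell^r$ aggregation. The data are arbitrary, and no closeness to the target is required (Theorem 2.8).

2° **The original loss at finite width.** For almost every target, a network with $d$ parameters and positive loss has at most $d+2$ tied directions (Theorem 2.10). Adding that many random units gives strict descent (Theorem 2.11).

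3° **Necessity of the hypotheses.** Neither countability nor regularity can simply be dropped, and descent alone cannot guarantee global convergence (Section 3).

Several ideas come from elsewhere. Separating singularities by direction is the idea of the global wave front set (Hörmander, 1991; Cappiello & Schulz, 2013). The bound on ties is modeled on the generic finiteness theorem of Bernard & Contreras (2008). Idle units certify optimality in Haeffele & Vidal (2017). Our barriers adapt the twisted states of coupled oscillators (Wiley et al., 2006).

## 2 Preliminaries and Main Results

### 2.1 Slices and coherent states

For a unit vector $\theta\in\mathbb R^{2n}$, let $X_\theta=\theta\cdot(\hat x,\hat p)$. The slice $P_{\psi,\theta}$ of a unit vector $\psi\in L^2(\mathbb R^n)$ is the law of $X_\theta$. The directions $\pm\theta$ give mirror images, and we identify them. A *state* is a unit vector whose slices have finite first moments. Its slices are $W_1$-continuous in $\theta$ and determine it up to a phase. Their means have the form $v_\psi\cdot\theta$.

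Inner products are antilinear in the first argument, and $\langle A\rangle_\psi=\langle\psi,A\psi\rangle/\|\psi\|^2$. Slices and losses of a nonzero vector are those of its normalization.

We use the following standard facts (Folland, 1989). For $z=(q,p)$, the Weyl operator $D(z)=e^{i(p\cdot\hat x-q\cdot\hat p)}$ translates the slice in direction $\theta$ by $z\cdot\theta$. The coherent states $g_z=D(z)\pi^{-n/4}e^{-|x|^2/2}$ satisfy

$$|\langle g_z,g_{z'}\rangle|=e^{-|z-z'|^2/4},\qquad u=(2\pi)^{-n}\int\langle g_z,u\rangle\, g_z\,dz. \tag{1}$$

For each $\theta$ there are an orthogonal symplectic matrix $O$ with $O\theta=e_1$ and a unitary $\mathcal F_\theta$ such that $\mathcal F_\theta X_\theta\mathcal F_\theta^{-1}=\hat x_1$ and $\mathcal F_\theta g_z=g_{Oz}$. Locally in $\theta$, these unitaries can be chosen to act smoothly on the Schwartz space $\mathcal S$. For $n=1$ they are the fractional Fourier transforms.

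**Definition 2.1 (Exponential localization).** The space $\mathcal E$ consists of all $u\in L^2$ for which there are $C,a>0$ with

$$|\langle g_z,u\rangle|\le Ce^{-a|z|}\qquad(z\in\mathbb R^{2n}). \tag{2}$$

This is the Gelfand–Shilov space $S^1_1$. It is invariant under every $\mathcal F_\theta$, with unchanged constants. Let $\hat N$ be the photon number and $\tau>0$. A bound on $\|e^{\tau\hat N}u\|$ implies (2), because $\|e^{-\tau\hat N}g_z\|=\exp(-(1-e^{-2\tau})|z|^2/4)$.

### 2.2 Neural wavefunctions and their losses

**Definition 2.2 (Finite networks; Kajisa, 2026a).** A finite network is a family

$$\tilde\psi_\omega(x)=e^{-\beta|x|^2}\mathrm{FNN}_\omega(x),\qquad \psi_\omega=\tilde\psi_\omega/\|\tilde\psi_\omega\|.$$

Here $\mathrm{FNN}_\omega$ is a feed-forward GELU network of any finite depth and width, with complex output. The parameter $\omega$ may include $\beta$. It ranges over the open subset of $\mathbb R^d$ where $\beta>0$ and $\tilde\psi_\omega\ne0$.

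The map $\omega\mapsto\psi_\omega$ is $C^1$ into $\mathcal S$. We use membership in $\mathcal E$ in place of the regularity hypothesis of Kajisa (2026a, Assumption 2.8). For this model it is automatic.

**Lemma 2.3.** *Every output of a finite network belongs to $\mathcal E$.*

**Definition 2.4 (Losses).** Let $\Theta$ be a nonempty compact set of directions. The *data* are any $W_1$-continuous family $(Q_\theta)_{\theta\in\Theta}$ of probability measures with finite first moments. Put $W_\theta(\psi)=W_1(P_{\psi,\theta},Q_\theta)$.

- The *max loss* is $\mathcal L=\max_{\theta\in\Theta}W_\theta$. Directions attaining the maximum are *active*. With all directions and $Q_\theta=P_{\phi,\theta}$, this loss is $MSW_1(\cdot,\phi)$.
- A *finite loss* is $\mathcal L=\|(w_\theta W_\theta)_{\theta\in\Theta}\|_{\ell^r}$, where $\Theta$ is finite, $w_\theta>0$ and $1\le r\le\infty$.

The empirical MSW1 and SW1 objectives of Kajisa (2026a) are finite losses.

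**Definition 2.5 (Stationarity).** Write $\mathcal L'(\psi;\chi)$ for the right derivative of $t\mapsto\mathcal L(\psi+t\chi)$ at $0$. A state $\psi\in\mathcal S$ is *stationary* if $\mathcal L'(\psi;\chi)\ge0$ for all $\chi\in\mathcal S$. For a $C^1$ model $\omega\mapsto\psi_\omega\in\mathcal S$, let $V_\omega$ be the real span of $\mathbb C\psi_\omega$ and the parameter derivatives of $\psi_\omega$. The parameter $\omega$ is *stationary* if $\mathcal L'(\psi_\omega;\chi)\ge0$ for all $\chi\in V_\omega$.

These losses are maxima of compact families of $C^1$ functions, so this is stationarity in the sense of Clarke (1983). It includes all local minima and all differentiable critical points.

### 2.3 Main results

The following condition turns a stationary parameter into a stationary state.

**Assumption 2.6 (Dense tangents).** At the parameter considered, $V_\omega$ is dense in $L^2$.

**Remark 2.7.** This is weaker than Assumption 2.9 of Kajisa (2026a), which requires every Schwartz tangent vector to be attained. That requirement cannot hold for a Banach parameter space, since the open mapping theorem would make a closed hyperplane of $\mathcal S$ normable. Assumption 2.6 does hold for the one-mode model $e^{-x^2}\sum_k2^{-k}c_k\,\mathrm{GELU}(x+1/k)$ with $c\in\ell^2$ (Appendix A).

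**Theorem 2.8.** *Let the data be arbitrary, and let $\psi\in\mathcal E$ be a stationary state. Suppose that one of the following holds:*

*(a) $\mathcal L$ is a finite loss;*

*(b) $\mathcal L$ is a max loss with at most countably many active directions at $\psi$;*

*(c) $\mathcal L$ is a max loss and $\mathcal L'(\psi;\cdot)$ is linear.*

*Then $\psi$ minimizes $\mathcal L$ over all states. The same conclusion holds for $\psi=\psi_\omega\in\mathcal E$ if $\omega$ is a stationary parameter satisfying Assumption 2.6.*

Case (c) is the differentiable situation of Kajisa (2026a, 2026b), here with arbitrary data. Cases (a) and (b) allow ties.

No finite set of quadratures determines every pure state (Fang & Hou, 2026). The next corollary gives two ways to obtain exact recovery with countably many.

**Corollary 2.9.** *Let the data be the slices of a state $\phi$. In each of the following cases, every stationary state in $\mathcal E$ equals $\phi$ up to a phase.*

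*(i) $n=1$, and $\mathcal L$ is the max loss over any countably infinite compact $\Theta$.*

*(ii) $\phi\in\mathcal S$, $\varepsilon>0$, and*

$$\mathcal L=\sup_{k\ge1}\Big(1+\frac{\varepsilon}{k}\Big)\max_{\theta\in\Theta_k}W_\theta,$$

*where $\Theta_k$ is a finite $k^{-2}$-net of the sphere. This loss satisfies $MSW_1\le\mathcal L\le(1+\varepsilon)MSW_1$.*

We now turn to $MSW_1$ itself. Let $\mathcal X\subset\mathcal E$ be a separable Banach space that is continuously embedded in $\mathcal S$ and dense in $L^2$. An example is $\{\phi:\|e^{\tau\hat N}\phi\|<\infty\}$, which contains all cat and Fock states.

**Theorem 2.10.** *There is a set $\mathcal N\subset\mathcal X$, meagre and null for every Gaussian measure of full support, with the following property. Let $\phi\notin\mathcal N$ and $\mathcal L=MSW_1(\cdot,\phi)$. For every finite network with $d$ parameters and every $\omega$ with $\psi_\omega\notin\mathbb C\phi$, at most $d+2$ directions are active. In particular, $\psi_\omega$ is not a stationary state.*

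One exceptional set serves all architectures and all parameters. An arbitrarily small full-support Gaussian perturbation of any target in $\mathcal X$ avoids it almost surely.

The resulting descent directions can be realized by finite networks. For $b=(b',b_0)\in\mathbb R^{n+1}$, let $u_b(x)=e^{-\beta|x|^2}\mathrm{GELU}(b'\cdot x+b_0)$, and consider the enlarged network

$$\tilde\psi_\omega+\sum_{i=1}^m c_i\,u_{b_i},\qquad c\in\mathbb C^m. \tag{3}$$

**Theorem 2.11 (Finite width).** *Consider a finite network with $d$ parameters in either of two settings:*

*(i) $\mathcal L=MSW_1(\cdot,\phi)$ with $\phi\in\mathcal X\setminus\mathcal N$, and $m=d+2$;*

*(ii) $\mathcal L$ is a finite loss with finitely supported data, and $m=|\Theta|$.*

*If $\psi_\omega$ does not minimize $\mathcal L$ over all states, then for Lebesgue-almost every $(b_1,\dots,b_m)$, the loss of (3) has a strictly negative directional derivative in $c$ at $c=0$. Consequently, every local minimum of (3) with $c=0$ minimizes $\mathcal L$ over all states.*

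Theorem 2.8 also combines with the limit argument of Kajisa (2026b).

**Corollary 2.12 (Growing width).** *Let $\mathcal L$ be a finite loss or a loss from Corollary 2.9. Let $\omega_k$ be stationary parameters of a sequence of models. Suppose that the $\psi_{\omega_k}$ satisfy (2) with common constants, and that $\operatorname{dist}(u,V_{\omega_k})\to0$ for every $u\in L^2$. Then $(\psi_{\omega_k})$ is relatively compact in $\mathcal S$, and all its limit points are global minimizers.*

The localization and approximation hypotheses hold almost surely in the setting of Theorems A and B of Kajisa (2026b). For these losses, therefore, neither the neighborhood restriction of Theorem A nor the differentiability hypothesis of Theorem B is needed.

**Remark 2.13.** With noisy data, the minimum need not be attained in $\mathcal E$. In that case Theorem 2.8(a) says that every state in $\mathcal E$ has a strict descent direction. We give no lower bound on the rate of descent.

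## 3 Limits of the Theory: Fock States and Cat States

In this section $n=1$, and $h_k$ is the $k$-th Hermite function.

**Proposition 3.1.** *If $k\ne l$, then $h_k$ is stationary for $MSW_1(\cdot,h_l)$ and for the average of $W_\theta$ over the whole circle.*

The vacuum $h_0$ is a finite network with $\beta=1/2$ and constant output. Thus countability cannot be deleted from Theorem 2.8(b), and the single-photon target is exceptional in Theorem 2.10. In particular, the theorem of Kajisa (2026a) does not extend to all nonsmooth stationary states for *all* targets.

**Theorem 3.2.** *For every $K>1$ there are finite superpositions of coherent states $\phi$ and $\psi^0$ such that $\mathcal L=MSW_1(\cdot,\phi)$ has the following properties.*

*(i) We have $\mathcal L(\psi^0)>0$. Every $L^2$-continuous path of unit vectors from $\psi^0$ to a phase multiple of $\phi$ reaches a loss larger than $K\mathcal L(\psi^0)$.*

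*(ii) Some state with positive loss is a local minimizer in the $L^2$ topology.*

*Both properties also hold for the max loss over every sufficiently dense finite $\Theta$ that contains the two coordinate axes.*

For finite $\Theta$, Theorem 2.8 forces the local minimizer in (ii) to lie outside $\mathcal E$. Hence that theorem needs a regularity hypothesis.

## 4 Conclusion and Open Problems

We removed differentiability from the landscape theorem for sliced Wasserstein tomography. For finitely many directions the result holds for all data. For the original loss it holds for almost every target, and counterexamples prevent an extension to every target. The descent directions are available after a finite enlargement of the network.

Two questions remain. We do not know which uncountable sets of directions admit spurious stationary states. We also do not know whether SW1 over all directions has barriers like those of Theorem 3.2.

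## A Proof of Main Results

**Lemma A.1.** *A function $u$ lies in $\mathcal E$ if and only if $u$ and $\hat u$ decay exponentially. Elements of $\mathcal E$ are Schwartz and real analytic, and their slices have real-analytic densities. For fixed $C$ and $a$, the set defined by (2) is compact in $\mathcal S$.*

*Proof.* The functions $|g_z|$ and $|\hat g_z|$ are Gaussians centered at $q$ and $p$. Hence (1) and (2) give exponential decay of $u$ and $\hat u$. Conversely, such decay bounds $|\langle g_z,u\rangle|$ by both $Ce^{-a|q|}$ and $Ce^{-a|p|}$, and the geometric mean gives (2).

The Schwartz seminorms of $g_z$ grow polynomially in $z$. By (1), the set (2) is therefore bounded in $\mathcal S$. It is also closed, hence compact.

Exponential decay of $\hat u$ makes $u$ real analytic. The characteristic function of the slice in direction $e_1$ is $t\mapsto\int\overline{\hat u(p+te_1)}\hat u(p)\,dp$. It decays exponentially, so the density is real analytic. Other directions follow by applying $\mathcal F_\theta$. □

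*Proof of Lemma 2.3.* Let $\Phi$ be the normal distribution function. The entire function $\mathrm{GELU}(\zeta)=\zeta\Phi(\zeta)$ is real on $\mathbb R$, and its derivative $\Phi+\zeta\Phi'$ is bounded on each horizontal strip. It therefore maps each such strip into another, with at most linear growth.

By induction on the layers, $\mathrm{FNN}_\omega$ is entire and grows at most linearly on $\{|\operatorname{Im}x|\le1\}$. So $\tilde\psi_\omega$ has Gaussian decay on this tube. Shifting the contour shows that its Fourier transform decays exponentially, and Lemma A.1 applies. □

Let $\mathrm{Lip}$ be the set of 1-Lipschitz functions $f:\mathbb R\to\mathbb R$ with $f(0)=0$. It is convex, and compact for locally uniform convergence. Put $J(q,p)=(-p,q)$, and let $\Lambda_\theta$ be the line $\mathbb RJ\theta$.

**Lemma A.2.** *For $\psi\in\mathcal E$ there are $C,a>0$ such that, for all $\theta$, $z$ and $f\in\mathrm{Lip}$,*

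$$|\langle g_z,f(X_\theta)\psi\rangle|\le Ce^{-a\operatorname{dist}(z,\Lambda_\theta)}.$$

*Proof.* Applying $\mathcal F_\theta$ does not change the constants in (2), and $O$ commutes with $J$. We may thus assume that $X_\theta=\hat x_1$ and that $\Lambda=\Lambda_\theta$ is the $p_1$-axis. Coherent states factor over the modes. Using $|f(x_1)|\le|x_1|$ in the first mode and (1) in the others, we get

$$|\langle g_z,f(\hat x_1)g_{z'}\rangle|\le\Big(1+\frac{|q_1+q_1'|}{2}\Big)e^{-\operatorname{dist}(z-z',\Lambda)^2/4}\le C(1+|z'|)\,e^{-\operatorname{dist}(z-z',\Lambda)}.$$

Expand $\psi$ by (1), with $|\langle g_{z'},\psi\rangle|\le Ce^{-a_0|z'|}$. Since $\operatorname{dist}(z,\Lambda)\le\operatorname{dist}(z-z',\Lambda)+|z'|$, integration in $z'$ gives the claim with $a=\min(1,a_0/2)$. □

**Proposition A.3 (No cancellation).** *Let $0\ne\psi\in\mathcal E$. Suppose that*

$$\sum_j\mu_jf_j(X_{\theta_j})\psi=\lambda\psi, \tag{4}$$

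*where $f_j\in\mathrm{Lip}$ and the real numbers $\mu_j$ are absolutely summable. Fix $i$ with $\mu_i\neq0$. Assume that $\theta_i$ has positive distance from the set of $\theta_j$ with $j\ne i$ and $f_j$ nonlinear. If $f_i$ is affine on some open interval, then $f_i$ is linear on $\mathbb R$.*

*Proof.* The terms with $j\ne i$ and $f_j$ linear add up to a real multiple of a single $X_\vartheta\psi$. Write $\vartheta$ as a linear combination of two directions different from $\theta_i$. After this replacement, all directions in (4) other than $\theta_i$ stay a fixed distance away from it. Hence there is $c>0$ such that every $z$ satisfies at least one of the following:

- $\operatorname{dist}(z,\Lambda_{\theta_i})\ge c|z|$;
- $\operatorname{dist}(z,\Lambda_{\theta_j})\ge c|z|$ for all $j\ne i$.

In the first case, Lemma A.2 shows that $\langle g_z,f_i(X_{\theta_i})\psi\rangle$ is exponentially small in $|z|$. In the second case, solve (4) for the $i$-th term, and apply (2) to $\lambda\psi$ and Lemma A.2 to the other terms. This gives the same conclusion. Thus $f_i(X_{\theta_i})\psi\in\mathcal E$.

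Put $u=\mathcal F_{\theta_i}\psi$. By Lemma A.1, both $u$ and $f_i(x_1)u$ are real analytic. Let $\ell$ be an affine function that agrees with $f_i$ on an open interval. Then $(f_i-\ell)(x_1)\,u(x)$ is real analytic and vanishes on an open set, so it vanishes everywhere. Since $u\neq0$ on a dense set, $f_i=\ell$. Finally, $f_i(0)=0$ makes $f_i$ linear. □

**First variation.** Let $G_\theta$ be the distribution function of $P_{\psi,\theta}$ minus that of $Q_\theta$. For $f\in\mathrm{Lip}$ we have $\int f\,d(P_{\psi,\theta}-Q_\theta)=-\int f'G_\theta$. Therefore

$$W_\theta(\psi)=\int|G_\theta|=\max_{f\in\mathrm{Lip}}\Big(\langle f(X_\theta)\rangle_\psi-\int f\,dQ_\theta\Big).$$

The maximizers, called *optimal potentials*, are the $f$ with $f'=-\operatorname{sgn}G_\theta$ almost everywhere on $\{G_\theta\ne0\}$. They form a compact convex set, and they have two properties that we use repeatedly.

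- **(P1)** If $W_\theta>0$, every optimal potential is affine on some open interval, because $G_\theta$ is right-continuous and nonzero.
- **(P2)** If $G_\theta\ne0$ almost everywhere, the optimal potential is unique.

The gradient of $\langle f(X_\theta)\rangle_\psi$ for the real inner product is

$$\gamma(\psi;\theta,f)=2\|\psi\|^{-2}\big(f(X_\theta)-\langle f(X_\theta)\rangle_\psi\big)\psi.$$

It is linear in $f$ and orthogonal to $\mathbb C\psi$. It is also jointly continuous in $(\psi,\theta,f)$, for $\psi\in\mathcal S\setminus\{0\}$, with values in $L^2$. This follows from $f(X_\theta)=\mathcal F_\theta^{-1}f(\hat x_1)\mathcal F_\theta$ and dominated convergence.

By Danskin's theorem, the right derivative of a maximum over a compact index set, with jointly continuous values and derivatives, is the largest derivative among the maximizers (Clarke, 1983). For a max loss (with $w_\theta=1$), or a finite loss with $r=\infty$, this gives

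$$\mathcal L'(\psi;\chi)=\max\big\{w_\theta\operatorname{Re}\langle\gamma(\psi;\theta,f),\chi\rangle:\ w_\theta W_\theta=\mathcal L,\ f\text{ optimal}\big\}. \tag{5}$$

For $r<\infty$ and $\mathcal L(\psi)>0$, the chain rule gives

$$\mathcal L'(\psi;\chi)=\sum_\theta\mu_\theta\max_{f\text{ optimal}}\operatorname{Re}\langle\gamma(\psi;\theta,f),\chi\rangle,\qquad \mu_\theta=w_\theta^r\,(W_\theta/\mathcal L)^{r-1}, \tag{6}$$

with $0^0=1$. Both expressions are $L^2$-continuous in $\chi$. Hence, under Assumption 2.6, a stationary parameter gives a stationary state.

*Proof of Theorem 2.8.* We may assume that $\mathcal L(\psi)>0$.

*Step 1: multipliers.* We claim that there are at most countably many distinct directions $\theta_j$, optimal potentials $f_j$, and summable $\mu_j>0$ such that

$$\sum_j\mu_j\gamma(\psi;\theta_j,f_j)=0,\qquad \mathcal L(\psi')\ge\sum_j\mu_jW_{\theta_j}(\psi')\ \text{ for all states }\psi', \tag{7}$$

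with equality for $\psi'=\psi$.

The right sides of (5) and (6) are support functions of compact convex subsets of $L^2$. By stationarity and the separation theorem, these sets contain $0$. For (6), this is the first part of (7) after zero weights are discarded. The second part is Hölder's inequality.

For (5), we obtain a probability measure $\nu$ on the maximizing pairs $(\theta,f)$ with $\int w_\theta\gamma\,d\nu=0$. In cases (a) and (b), its marginal in $\theta$ is a sum of atoms $\nu_j\delta_{\theta_j}$. Put $\mu_j=w_{\theta_j}\nu_j$, and let $f_j$ be the conditional mean of $f$ given $\theta_j$. This potential is optimal, and (7) follows from the linearity of $\gamma$ in $f$. In case (c) the convex set is a single point, so any one maximizing pair gives (7).

*Step 2: $f_j$ is linear whenever $W_{\theta_j}(\psi)>0$.* The first equation of (7) has the form (4). If there are finitely many terms, apply (P1) and Proposition A.3.

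In case (b), every $f_j$ satisfies (P1). Suppose that $A=\{\theta_j:f_j\text{ is nonlinear}\}$ is nonempty. Its closure lies in the active set, so it is compact and countable. By Baire's theorem the closure has an isolated point, and this point belongs to $A$. Proposition A.3 makes its potential linear, a contradiction.

*Step 3: a global lower bound.* Put $s_j=\int f_j'\,dP_{\psi,\theta_j}\in[-1,1]$. Along the curve $t\mapsto D(tz)\psi$, the derivative of $\langle f_j(X_{\theta_j})\rangle$ at $t=0$ is $s_j\,z\cdot\theta_j$. Since $z$ is arbitrary, (7) gives $\sum_j\mu_js_j\theta_j=0$.

Let $\bar x_j$ be the mean of $Q_{\theta_j}$. For any state $\psi'$, testing with the potentials $x\mapsto s_jx$ yields

$$\mathcal L(\psi')\ge\sum_j\mu_jW_{\theta_j}(\psi')\ge\sum_j\mu_js_j(v_{\psi'}\cdot\theta_j-\bar x_j)=-\sum_j\mu_js_j\bar x_j.$$

Both inequalities are equalities for $\psi'=\psi$. Indeed, if $W_{\theta_j}(\psi)>0$, then $f_j(x)=s_jx$ by Step 2. If $W_{\theta_j}(\psi)=0$, then $v_\psi\cdot\theta_j=\bar x_j$. The last expression does not depend on $\psi'$, so $\psi$ is a global minimizer. □

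*Proof of Corollary 2.9.* (i) Theorem 2.8(b) gives $|\mathcal F_\theta\phi|=|\mathcal F_\theta\psi|$ for $\theta\in\Theta$. These functions decay exponentially, so $|\langle g_z,\phi\rangle|\le Ce^{-a|z\cdot\theta|}$. Using two different directions, we get $\phi\in\mathcal E$.

For each $k$, the difference $\langle X_\theta^k\rangle_\psi-\langle X_\theta^k\rangle_\phi$ is a homogeneous polynomial in $\theta\in\mathbb R^2$. It vanishes on infinitely many lines, hence identically. Distributions with exponential tails are determined by their moments, so all slices of $\psi$ and $\phi$ agree.

(ii) For Schwartz states, $\theta\mapsto W_\theta$ is Lipschitz, because $\mathcal F_\theta$ acts smoothly on $\mathcal S$. Suppose that $L=MSW_1(\psi,\phi)>0$. For large $k$,

$$\mathcal L(\psi)\ge(1+\varepsilon/k)(L-Ck^{-2})>L.$$

Choose $k_0$ with $(1+\varepsilon/k_0)L<\mathcal L(\psi)$. On an $\mathcal S$-neighborhood of $\psi$, the terms with $k>k_0$ do not affect the supremum. There $\mathcal L$ coincides with a finite loss with $r=\infty$, which vanishes at $\phi$. Theorem 2.8(a) gives $\mathcal L(\psi)=0$, a contradiction. □

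*Proof of Theorem 2.10.* We put $0$ in $\mathcal N$. There are countably many architectures, so it suffices to treat one. Set $m=d+2$.

*Step 1: crossing directions.* Call $\theta$ *crossing* if $G_\theta$ takes both signs. Let $v=v_{\psi_\omega}-v_\phi$. A non-crossing direction has $W_\theta=|v\cdot\theta|$, while $\mathcal L\ge|v|$. So if $\mathcal L>0$, a non-crossing active direction must be parallel to $v\ne0$, and there is at most one.

Let $Z$ be the set of tuples $(\theta_1,\dots,\theta_m,\omega,\phi)$ whose directions are distinct, active and crossing. It suffices to show that the projection of $Z$ to $\mathcal X$ is meagre and null. The last assertion of the theorem then follows from Lemma 2.3 and Theorem 2.8(b).

Fix a dense real subspace $Y\subset\mathcal X$. For the measure statement, take $Y$ to be the Cameron–Martin space of the given Gaussian measure. This space is dense, and translations by its elements preserve null sets (Bogachev, 1998).

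*Step 2: the slice losses can be moved independently.* Fix $(\theta_1^0,\dots,\theta_m^0,\omega^0,\phi^0)\in Z$. By Lemma A.1, each $G_{\theta_i^0}$ is real analytic and nonzero. By (P2), its optimal potential $f_i$ is unique. It is nonlinear because the direction is crossing.

Proposition A.3, applied to $\phi^0$, and (P1) show that the vectors $\gamma(\phi^0;\theta_i^0,f_i)$ are linearly independent over $\mathbb R$. Since $Y$ is dense in $L^2$, there are $\chi_1,\dots,\chi_m\in Y$ with

$$-\operatorname{Re}\langle\gamma(\phi^0;\theta_i^0,f_i),\chi_j\rangle=\delta_{ij}.$$

By compactness of $\mathrm{Lip}$ and uniqueness of $f_i$, optimal potentials converge to $f_i$ as $(\theta,\omega,\phi)\to(\theta_i^0,\omega^0,\phi^0)$. We can therefore choose closed balls $I_i$, $B$, $U$ around $\theta_i^0$, $\omega^0$, $\phi^0$ such that

$$|\operatorname{Re}\langle\gamma(\phi;\theta,f),\chi_j\rangle+\delta_{ij}|\le\frac1{2m}$$

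for all $(\theta,\omega,\phi)\in I_i\times B\times U$ and every corresponding optimal $f$.

Let $H_i(\omega,\phi)=\max_{\theta\in I_i}W_1(P_{\psi_\omega,\theta},P_{\phi,\theta})$, and write $s\cdot\chi=\sum_js_j\chi_j$ for $s\in\mathbb R^m$. If $\phi$ and $\phi+s\cdot\chi$ lie in $U$, then integrating Danskin's formula along the segment gives

$$|H_i(\omega,\phi+s\cdot\chi)-H_i(\omega,\phi)-s_i|\le\tfrac12|s|_\infty. \tag{8}$$

By the triangle inequality for $W_1$, each $H_i$ is also $C$-Lipschitz in $\omega\in B$, uniformly in $\phi$.

*Step 3: counting dimensions.* Define

$$N=\{\phi\in U:\ H_1(\omega,\phi)=\dots=H_m(\omega,\phi)=h\ \text{ for some }(\omega,h)\in B\times\mathbb R\}.$$

This set is closed because $B$ is compact. It contains the projection of $Z\cap(I_1\times\dots\times I_m\times B\times U)$.

Fix any $\phi\in\mathcal X$. Suppose that $\phi+s\cdot\chi$ and $\phi+s'\cdot\chi$ lie in $N$, with witnesses $(\omega,h)$ and $(\omega',h')$. Then (8) gives

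$$\tfrac12|s-s'|_\infty\le|h-h'|+C|\omega-\omega'|.$$

Hence $\{s:\phi+s\cdot\chi\in N\}$ is a Lipschitz image of a subset of $\mathbb R^{d+1}$, and it has Lebesgue measure zero in $\mathbb R^{d+2}$.

It follows that $N$ has empty interior. By Fubini's theorem, some translate $N-s\cdot\chi$ is null for the Gaussian measure, and therefore so is $N$. Finally, $Z$ is a separable metric space, so countably many of these neighborhoods cover it. □

*Proof of Theorem 2.11.* We first show that the $u_b$ span a dense subspace of $L^2$. Suppose that $y\in L^2$ is orthogonal to all of them. For a unit vector $b'$, let $\sigma$ be the image of the complex measure $\bar y\,e^{-\beta|x|^2}dx$ under $x\mapsto b'\cdot x$. Differentiating twice in $b_0$ gives

$$\int\mathrm{GELU}''(t+b_0)\,d\sigma(t)=0\qquad(b_0\in\mathbb R).$$

The Fourier transform of $\mathrm{GELU}''$ is a nonzero multiple of $(1+\xi^2)e^{-\xi^2/2}$, so $\sigma=0$. Thus the Fourier transform of $\bar y e^{-\beta|x|^2}$ vanishes on every line through the origin, and $y=0$.

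Moreover, $b\mapsto\langle y,u_b\rangle$ is real analytic for every $y\in L^2$. Indeed, $|\mathrm{GELU}(\zeta)|\le(1+|\zeta|)^2e^{(\operatorname{Im}\zeta)^2/2}$, so the envelope dominates the integrand when $\operatorname{Im}b$ is small.

Now put $\psi=\psi_\omega$. In both settings, (5) or (6) involves at most $m$ directions, each with a unique optimal potential. In (i), this follows from Theorem 2.10, the analyticity of $G_\theta$, and (P2). In (ii), (P2) applies because the model distribution function is strictly increasing and that of the data takes finitely many values.

Let $\gamma_j$ be the corresponding gradients. Then $\mathcal L'(\psi;\chi)$ depends only on $T\chi=(\langle\gamma_j,\chi\rangle)_j$, and $T$ is complex linear of rank at most $m$. By Theorem 2.8, $\mathcal L'(\psi;\chi)<0$ for some $\chi$.

By density, $Tu_{b_1},\dots,Tu_{b_m}$ span the range of $T$ for some choice of the $b_i$. A minor witnessing this is a nonzero real-analytic function of $(b_1,\dots,b_m)$, so they span the range for almost every choice. For such a choice, pick $c$ with $T\sum_ic_iu_{b_i}=T\chi$. This is a strict descent direction.

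Finally, the loss at $c=0$ does not depend on the $b_i$. A local minimum with $c=0$ therefore remains one under small changes of the $b_i$. By what we have just proved, it must be global. □

For the example in Remark 2.7, analyticity in $b_0$ shows that orthogonality to all $u_{(1,1/k)}$ implies orthogonality to all $u_{(1,b_0)}$. The density argument above then applies.

*Proof of Corollary 2.12.* Relative compactness follows from Lemma A.1. Let a subsequence converge in $\mathcal S$ to $\psi\in\mathcal E$, and assume that $\mathcal L(\psi)>0$, since otherwise there is nothing to prove. In the case of Corollary 2.9(ii), $\mathcal L$ is a finite loss near $\psi$.

Given $\chi\in\mathcal S$, choose $\chi_k\in V_{\omega_k}$ converging to $\chi$ in $L^2$. Limits of maximizers in (5) and (6) are maximizers, and $\gamma$ and $\mu_\theta$ are continuous. Therefore

$$\mathcal L'(\psi;\chi)\ge\limsup_k\mathcal L'(\psi_{\omega_k};\chi_k)\ge0.$$

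So $\psi$ is stationary, and Theorem 2.8 or Corollary 2.9 applies. □

## B Proofs for Section 3

*Proof of Proposition 3.1.* The slices of Hermite functions do not depend on the direction. All directions are therefore active and share one optimal potential $f$, which is unique by (P2). For $\theta=(\cos t,\sin t)$ we have $\mathcal F_\theta h_j=e^{-ijt}h_j$, so

$$\gamma(h_k;\theta,f)=2\sum_{j\ne k}e^{i(j-k)t}\langle h_j,fh_k\rangle\,h_j.$$

This has mean zero over $t\in[0,2\pi]$. Hence the maximum in (5) is nonnegative. By dominated convergence, every directional derivative of the averaged loss is zero. □

*Proof of Theorem 3.2.* Fix an integer $M>28K$. Choose angles $\alpha_1<\dots<\alpha_M$ in $[0,2\pi)$ with cyclic gaps smaller than $7/M$, such that no two chords between the corresponding points of the unit circle are parallel. A generic perturbation of equally spaced angles has this property. Put $z_j=R(\cos\alpha_j,\sin\alpha_j)$, and define unit vectors

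$$\phi\propto\sum_jg_{z_j},\qquad\psi^0\propto\sum_je^{i\alpha_j}g_{z_j}.$$

Indices are cyclic. Asymptotic notation refers to $R\to\infty$ with the angles fixed. Both sums have squared norm $M+O(e^{-cR^2})$.

*Step 1: the loss at $\psi^0$.* For $j\ne k$, let $\rho=|z_k-z_j|=R\,|e^{i(\alpha_k-\alpha_j)}-1|$. Let $a$ and $b$ be the components of $z_k-z_j$ along $\theta$ and $J\theta$. For $f\in\mathrm{Lip}$, with $x_0=(z_j+z_k)\cdot\theta/2$,

$$|\langle g_{z_j},f(X_\theta)g_{z_k}\rangle|=\frac{e^{-a^2/4}}{\sqrt\pi}\Big|\int f(x_0+y)e^{-y^2+iby}dy\Big|\le Re^{-\rho^2/4}+e^{-a^2/4}\min\Big(1,\frac2{|b|}\Big).$$

The first term bounds the contribution of the constant $f(x_0)$. The second bounds the remainder, either directly or after one integration by parts.

Up to an error $O(Re^{-cR^2})$, the difference $\langle f(X_\theta)\rangle_{\psi^0}-\langle f(X_\theta)\rangle_\phi$ equals

$$\frac1M\sum_{j\ne k}\big(e^{i(\alpha_k-\alpha_j)}-1\big)\langle g_{z_j},f(X_\theta)g_{z_k}\rangle.$$

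No two chords are parallel. So for large $R$, each $\theta$ has at most one unordered pair with $|a|\le\sqrt R$. That pair contributes at most $\frac2M\cdot\frac\rho R\cdot\frac{2+o(1)}\rho$, and the other pairs contribute $O(e^{-R/4})$. Thus, for any $\Theta$,

$$\mathcal L(\psi^0)\le\frac{4+o(1)}{MR}<\frac1{7KR}. \tag{9}$$

*Step 2: states of small loss.* Let $\mathcal K$ be the set of unit vectors with $W_\theta\le1$ on both axes. Their first absolute moments in position and momentum are uniformly bounded, and each $W_\theta$ is lower semicontinuous in $L^2$ by Fatou's lemma. By the Kolmogorov–Riesz criterion, $\mathcal K$ is compact. So is its closed subset $\mathcal B=\{\mathcal L\le1/(7R)\}$.

Put $\Delta_\psi(z)=\langle D(z)\rangle_\psi-\langle D(z)\rangle_\phi$. We claim that

$$|\Delta_\psi(z)|\le|z|\,\mathcal L(\psi)+1/R\qquad(\psi\in\mathcal K,\ |z|\le2R). \tag{10}$$

We have $D(z)=e^{i|z|X_\vartheta}$ for a direction $\vartheta\perp z$, and $x\mapsto e^{i|z|x}$ is $|z|$-Lipschitz. If $\vartheta\in\Theta$, this proves (10) without the term $1/R$. Since $(\psi,z)\mapsto\Delta_\psi(z)$ is uniformly continuous on $\mathcal K\times\{|z|\le2R\}$, (10) holds for all sufficiently dense $\Theta$, where the required density depends on $R$.

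For $\psi\in\mathcal B$, let $c_j=\langle g_{z_j},\psi\rangle$. All estimates below are uniform on $\mathcal B$. Following the use of Weyl operators and the Moyal identity in Kajisa (2026b), we obtain from (10) and $|\Delta_\psi|\le2$ that

$$\big||c_j|^2-|\langle g_{z_j},\phi\rangle|^2\big|\le\frac1{2\pi}\int|\Delta_\psi(z)|\,e^{-|z|^2/4}\,dz=o(1).$$

Hence $|c_j|^2=1/M+o(1)$. The $g_{z_j}$ are asymptotically orthonormal, so $\|\psi-\sum_jc_jg_{z_j}\|=o(1)$.

Now take $z=z_{j+1}-z_j$, so that $|z|\le7R/M$. The matrix element $\langle g_{z_k},D(z)g_{z_l}\rangle$ has modulus one for $(k,l)=(j+1,j)$ and is $o(1)$ otherwise. Applying this to $\psi$ and $\phi$ in (10) gives

$$|M\,\overline{c_{j+1}}\,c_j-1|\le7R\,\mathcal L(\psi)+o(1)\le1+o(1). \tag{11}$$

*Step 3: a winding number.* Since $M|c_{j+1}c_j|=1+o(1)$, inequality (11) keeps $c_{j+1}/c_j$ away from $(-\infty,0]$. For large $R$, the function

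$$\operatorname{wind}(\psi)=\frac1{2\pi}\sum_{j=1}^M\operatorname{Arg}(c_{j+1}/c_j)$$

is therefore continuous and integer-valued on $\mathcal B$. By (11), it is $0$ wherever $\mathcal L=0$. It is $1$ at $\psi^0$, where $c_j=e^{i\alpha_j}/\sqrt M+o(1)$.

Hence $\mathcal L(\psi^0)>0$, and every path from $\psi^0$ to a phase multiple of $\phi$ leaves $\mathcal B$. Together with (9), this proves (i).

The lower semicontinuous function $\mathcal L$ attains its minimum on the compact set $\mathcal B\cap\{\operatorname{wind}=1\}$, at some state $\psi^*$. This minimum is positive and smaller than $1/(7R)$. Every unit vector close enough to $\psi^*$ either lies in the same set or lies outside $\mathcal B$. In both cases its loss is at least $\mathcal L(\psi^*)$, which proves (ii). □
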